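\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Hel}{\operatorname{Hel}}

\begin{document}

\title{The many-sensor limit of hypothesis truncation in the
linear-Gaussian multi-Bernoulli update}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-sensor multi-target filters commonly keep the association hypotheses of largest weight and discard the others. We determine what such an update computes as the number $s$ of sensors grows. The setting is a fixed scene of distinct targets, a fixed Gaussian multi-Bernoulli prior, and identical linear-Gaussian sensors with detection probability $p\in(0,1)$ and homogeneous Poisson clutter. The mixture of the $e^{Rs}$ heaviest hypotheses concentrates where an explicit rate-limited likelihood is largest. The same holds, with $R=0$, for a $K$-best trellis search whose width grows subexponentially. The limit need not be the true scene. We find the sharp rate below which an isolated target is declared absent. For a large group of $n$ targets in a fixed ball, and a peak likelihood ratio above one, the update reports about $pn$ targets until $R$ reaches about $pn\log n$, and this threshold is sharp. In contrast, when ranking is replaced by weighted sampling, with resampling on a doubling schedule, $(\log s)^{1+\eta}$ hypotheses suffice for convergence to the exact posterior in total variation, for any $\eta>0$ and at every detection probability and clutter level.
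\end{abstract}

\begin{IEEEkeywords}
Random finite sets, multi-sensor multi-Bernoulli filter, hypothesis truncation, cardinality bias, sequential Monte Carlo.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{U}{nder} the standard measurement model \cite{mahler}, the multi-target posterior is a mixture with one term for each way of associating measurements with targets. The number of terms is exponential in the number of sensors, and the usual remedy is to search for heavy terms and drop the rest. Multiple hypothesis tracking \cite{reid}, multidimensional assignment \cite{deb}, generalized labeled multi-Bernoulli filters \cite{vvp,vvb} and the multi-sensor cardinalized probability hypothesis density filter \cite{nannuru} all rely on this step. Among truncations of a given size, keeping the heaviest terms minimizes the $L_1$ truncation error \cite{vvp}.

The multi-sensor multi-Bernoulli (MS-MeMBer) filter of Saucan, Coates and Rabbat \cite{scr} carries out the search greedily on a trellis, at a cost linear in the number of sensors. Its purpose is to retain the benefit of a joint update, especially at low probability of detection. The exact update is known to improve as sensors are added \cite{braca}. It is natural to ask whether a truncated update does so too, and how many hypotheses it needs.

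In this paper we answer these questions for the linear-Gaussian model of \cite{scr}. The sensors are identical, the detection probability $p\in(0,1)$ is constant, and the clutter is homogeneous Poisson. The Gaussian multi-Bernoulli prior and the scene, whose targets have distinct positions, are fixed while the number $s$ of sensors tends to infinity.

We first identify the limit of the mixture of the $e^{Rs}$ heaviest hypotheses. We also show that a $K$-best trellis search has the same limit as an exhaustive search, provided that $K$ grows subexponentially. We then show that this limit can have the wrong number of targets. An isolated target is lost below a sharp threshold. When the peak likelihood ratio exceeds one, a large group of $n$ targets in a fixed ball is counted as about $pn$ targets, and a correct count takes $\exp\{(1+o(1))\,psn\log n\}$ hypotheses. In a regime of low $p$ and vanishing clutter, two planar targets within one noise standard deviation are reported as one. Finally, we prove that $(\log s)^{1+\eta}$ hypotheses recover the exact posterior in total variation if they are sampled and reweighted instead of ranked.

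The bias of the single best assignment has precedents. They include the inconsistency of classification maximum likelihood \cite{bw}, the behaviour of the most probable partition in Bayesian clustering \cite{rajkowski}, and track repulsion \cite{coraluppi}. Our results extend this line of work to every exponential budget and to sequential search, and give sharp thresholds for cardinality errors. For a fixed candidate scene, our rate-limited likelihood comes from the exponent of source coding below the entropy \cite{ck}. The analysis of the trellis is in the spirit of MacQueen's martingale argument \cite{macqueen}.

The sampler is sequential imputation \cite{klw}, known in tracking as Rao--Blackwellized data association \cite{sarkka}, and unbiased pruning was advocated in \cite{fc}. What we add is a guarantee under a doubling schedule. A static scene has no mixing, and particle filters that carry sufficient statistics of static parameters suffer from path degeneracy \cite{kantas}. We know of no earlier guarantee with polylogarithmically many particles in this setting. Our proof combines the second-moment expansion of \cite{cdg} with fractional moments of the kind used for posterior consistency \cite{walker}.

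Section~\ref{sec:model} sets out the model. Section~\ref{sec:limit} gives the limit of truncated updates, and Section~\ref{sec:card} derives their cardinality errors. Section~\ref{sec:sampler} presents the resampling implementation, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{Multi-sensor multi-Bernoulli update}
\label{sec:model}

The prior has $M$ Bernoulli components, with existence probabilities $r_j\in(0,1)$ and nondegenerate Gaussian densities $p_j$ on $\R^d$. A \emph{scene} $Y$ consists of a label set $\Lambda\subseteq\{1,\dots,M\}$ and positions $(y_j)_{j\in\Lambda}$. We write $|Y|=|\Lambda|$. The prior density is
\[
\pi_0(Y)=\prod_{j\notin\Lambda}(1-r_j)\prod_{j\in\Lambda}r_jp_j(y_j).
\]
Integrals over scenes include the sum over $\Lambda$, and forgetting the labels gives a random finite set. We omit unobserved coordinates such as velocities, whose law given the positions is not changed by the update.

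Each sensor independently returns a scan $Z$. It detects each target with probability $p\in(0,1)$ and error $\mathcal N(0,\sigma^2I_d)$, and it adds Poisson clutter of constant intensity $\kappa>0$. The clutter fills $\R^d$, an idealization that removes boundary effects. Put
\[
q=1-p,\qquad \gamma=\frac{p}{\kappa(2\pi\sigma^2)^{d/2}},\qquad b=\log\frac{\gamma}{q}.
\]
We call $\gamma$ the peak likelihood ratio. From now on lengths are measured in units of $\sigma$.

An \emph{association} $a$ gives each $j\in\Lambda$ either a measurement $a_j\in Z$ or $a_j=\emptyset$, and uses no measurement twice. Define
\[
\ell(\emptyset|y)=q,\qquad \ell(z|y)=\gamma e^{-|z-y|^2/2},\qquad
\ell(a|Y)=\prod_{j\in\Lambda}\ell(a_j|y_j),\qquad L(Z|Y)=\sum_a\ell(a|Y).
\]
If $P_Y$ denotes the law of a scan, then $L(\cdot|Y)=dP_Y/dP_\emptyset$.

A \emph{hypothesis} at stage $t$ is $\theta=(\Lambda,a^1,\dots,a^t)$, with one association for each of the first $t$ scans. Let $\ell(\theta|Y)=\prod_i\ell(a^i|Y)$ if $Y$ has label set $\Lambda$, and $\ell(\theta|Y)=0$ otherwise. The weight and density of $\theta$ are
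\[
w(\theta)=\int\pi_0(Y)\ell(\theta|Y)\,dY,\qquad
\pi(Y|\theta)=\pi_0(Y)\ell(\theta|Y)/w(\theta).
\]
Under $\pi(\cdot|\theta)$ the positions are independent Gaussians. If component $j$ has prior covariance $\Sigma_j$ and receives $N_j$ measurements, its covariance is $(\Sigma_j^{-1}+N_jI_d)^{-1}$. The exact posterior after $s$ sensors is
\begin{equation}
\pi_s=\frac{\sum_\theta w(\theta)\pi(\cdot|\theta)}{\sum_\theta w(\theta)}.
\label{eq:post}
\end{equation}
A quasi-partition in the sense of \cite{scr} groups the at most $2^M$ hypotheses that differ only in whether never-detected components exist. The hypothesis with $\Lambda=\emptyset$ is called \emph{empty}.

The data come from a fixed scene $X$ of $n\le M$ targets at distinct positions. Unless stated otherwise, expectations refer to this scene and limits are in probability as $s\to\infty$. If $|Y|=|Y'|$, let $\dist(Y,Y')$ be the Euclidean distance between the stacked positions, minimized over pairings and capped at $1$. If $|Y|\ne|Y'|$, let $\dist(Y,Y')=1$.

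\section{Truncated updates with many sensors}
\label{sec:limit}

\begin{definition}
A \emph{truncation of rate} $R\ge0$ is a nonempty, data-dependent set $\K$ of at most $K_s$ hypotheses, where $K_s$ is deterministic and $s^{-1}\log K_s\to R$. We write
\[
w_\K(B)=\sum_{\theta\in\K}w(\theta)\pi(B|\theta),\qquad
w_\K=\sum_{\theta\in\K}w(\theta),\qquad \pi_\K(B)=w_\K(B)/w_\K.
\]
The truncation is \emph{near-best} if $s^{-1}\log(w_\K/w^*)\to0$, where $w^*$ is the total weight of the $K_s$ heaviest hypotheses.
\end{definition}

Constant and polynomial budgets have rate $0$. Keeping the heaviest hypotheses, or the heaviest quasi-partitions, is near-best. A method that finds hypotheses by sampling but then uses their original weights is still a truncation. Methods that transfer the discarded weight to surviving terms are not.

\subsection{The rate-limited likelihood}

For $\tau\in[0,1]$, define
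\begin{equation}
F_\tau(Y)=\E\log\|\ell(\cdot|Y)\|_{1/\tau},\qquad
\Phi_R(Y)=\min_{0\le\tau\le1}\{F_\tau(Y)+(1-\tau)R\},\qquad
\Phi_R^*=\sup_Y\Phi_R(Y).
\label{eq:Phi}
\end{equation}
The norm is taken over the associations of one scan $Z\sim P_X$. Thus $F_1$ is the expected log-likelihood, and $F_0=\Phi_0$ is the expected score of the best association.

An \emph{association rule} $\nu$ is a conditional law of $a$ given $Z$. Let $u(\nu)=\E\log\ell(a|Y)$ be its mean score and $h(\nu)$ the conditional entropy of $a$ given $Z$. We consider only rules for which both are finite.

\begin{lemma}\label{lem:var}
For every scene $Y$ and every $R\ge0$,
\[
\Phi_R(Y)=\sup_\nu\,\{u(\nu)+\min(R,h(\nu))\}.
\]
\end{lemma}

The exact likelihood credits a scene with the whole entropy of its associations. A truncation caps this credit at $R$ per sensor. Let $H$ be the conditional entropy of the true association given one scan, when $X$ is known. The next theorem is proved, together with the lemma, in Appendix~\ref{app:limit}.

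\begin{theorem}\label{thm:limit}
In the model of Section~\ref{sec:model}, let $\K$ be a truncation of rate $R$ and let $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] For every measurable set $B$ of scenes, $s^{-1}\log w_\K(B)\le\sup_B\Phi_R+o_P(1)$.
\item[(b)] If $\K$ is near-best, then $s^{-1}\log w_\K\to\Phi_R^*$ and
$\pi_\K\{Y:\Phi_R(Y)\le\Phi_R^*-\varepsilon\}\to0$.
\item[(c)] If $R\ge H$ and $\K$ is near-best, then $\pi_\K\{Y:\dist(Y,X)>\varepsilon\}\to0$. If $R<H$, then with probability tending to one $\K$ retains an exponentially small fraction of the total weight in \eqref{eq:post}.
\end{enumerate}
\end{theorem}

\subsection{Sequential search}

The \emph{$K$-best trellis} starts from the $2^M$ label sets. At each sensor it extends its hypotheses in all possible ways and keeps the $K$ heaviest. Appendix~\ref{app:trellis} shows that this search loses almost nothing on the exponential scale.

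\begin{theorem}\label{thm:trellis}
In the model of Section~\ref{sec:model}, for every $\varepsilon>0$ there are $t_0$ and $K_0$ with the following property. For each $K\ge K_0$, with probability at least $1-\varepsilon$, the $K$-best trellis contains a hypothesis of weight at least $e^{t(\Phi_0^*-\varepsilon)}$ at every stage $t\ge t_0$. In particular, the trellis is a near-best truncation of rate $0$ if $K\to\infty$ and $\log K=o(s)$.
\end{theorem}

The errors described next therefore cannot be removed by a better search. They come from selecting hypotheses by weight.

\section{Cardinality errors of truncated updates}
\label{sec:card}

The exact posterior concentrates at $X$ for all $p$ and $\kappa$, as the proof of Theorem~\ref{thm:sampler} also shows. We now describe three situations in which truncated updates do not. The proofs are in Appendix~\ref{app:card}.

\subsection{An isolated target}

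\begin{theorem}\label{thm:single}
In the model of Section~\ref{sec:model}, let $n=1$ and put
\[
R^*=\sup_{0\le\tau<1}\frac{-F_\tau(X)}{1-\tau}.
\]
This number is finite and has the sign of $-F_0(X)$. Let $\K$ be a truncation of rate $R$.
\begin{enumerate}
\item[(a)] If $R<R^*$, and $\K$ is near-best or contains the empty hypothesis, then $\pi_\K\{|Y|=0\}\to1$.
\item[(b)] If $R>R^*$ and $\K$ is near-best, then $\pi_\K\{|Y|=0\}\to0$.
\item[(c)] If $F_0(X)<0$, the sum of the existence probabilities returned by the greedy MS-MeMBer update of \cite{scr} tends to zero. Here its widths $W_{\max}$ and $P_{\max}$ are arbitrary but fixed, and the clutter rate is included in its subset scores.
\end{enumerate}
For $d=2$, with $\mu=2\pi\sigma^2\kappa$,
\begin{equation}
F_0(X)=\log q+\int_0^{\max(b,0)}\big[1-e^{-\mu v}(q+pe^{-v})\big]\,dv.
\label{eq:planar}
\end{equation}
\end{theorem}

At $p=0.5$, expression \eqref{eq:planar} changes sign between $\mu=0.14$ and $\mu=0.15$. As $p\to0$ with $\gamma>1$ fixed,
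\[
F_0(X)/p\to\log\gamma-2+1/\gamma+(\log\gamma)^2/(2\gamma),
\]
which vanishes at $\gamma\approx4.62$. The linear simulations of \cite{scr} have $\mu\approx8\times10^{-4}$ and $p\ge0.3$, well on the safe side of this threshold.

A sufficient condition for the same failure holds when the target moves. The $s$ scans may then come from a fixed number of sensors over a long time. For one target at a known position $x$, let $I=\E\log L(Z|x)$. Let $P_c=\E[\max_a\ell(a|x)/L(Z|x)]$, which is the probability that the best association is the true one. Neither quantity depends on $x$.

\begin{proposition}\label{prop:moving}
Consider one Bernoulli component that is either absent or present in all $s$ scans, with the sensors of Section~\ref{sec:model}. Its positions $x_1,\dots,x_s$ may have any joint law, and the hypothesis weights are computed under that law. Suppose that the target is present and its path is drawn from that law. If $R+I+\log P_c<0$, then the existence probability tends to zero under every truncation of rate $R$ that contains the empty hypothesis.
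\end{proposition}

\subsection{A group of targets}

The next error occurs however light the clutter is. It also shows that, for large groups, the sufficient rate $H$ of Theorem~\ref{thm:limit} is necessary to first order.

\begin{theorem}\label{thm:group}
Fix a sensor model with $\gamma>1$, a radius $\varrho$, and $\varepsilon,\eta\in(0,1)$. There is $n_0$ such that the following holds in the model of Section~\ref{sec:model} whenever $M\ge n\ge n_0$ and the $n$ targets lie in a ball of radius $\varrho$. For every near-best truncation of rate $R$, as $s\to\infty$,
\begin{align*}
R\le(1-\eta)\,pn\log n&\quad\Longrightarrow\quad
\pi_\K\big\{\,\big||Y|-pn\big|\le\varepsilon n\big\}\to1,\\
R\ge(1+\eta)\,pn\log n&\quad\Longrightarrow\quad
\pi_\K\{|Y|=n\}\to1.
\end{align*}
\end{theorem}

A scan contains about $pn$ detections from the group. The heaviest hypotheses explain them by about $pn$ targets that are almost never missed. The true cardinality wins in \eqref{eq:post} only because it is supported by many more hypotheses.

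\subsection{Low probability of detection}

Let $\zeta$ follow the equal mixture of the laws $\mathcal N(x_j,I_d)$, where the $x_j$ are the true positions. Put
\[
Q_k=\inf_{y_1,\dots,y_k}\tfrac12\,\E\min_j|\zeta-y_j|^2 .
\]

\begin{theorem}\label{thm:low}
Fix the prior and a scene with $n\ge1$. Consider a sequence of sensor models with $p\to0$, $\gamma\to\infty$ and $p\log\gamma\to0$. For every model far enough along the sequence, and every near-best truncation of rate $0$, the cardinality under $\pi_\K$ concentrates, as $s\to\infty$, on the minimizers of
\[
k+nQ_k,\qquad 1\le k\le M.
\]
For two planar targets at distance at most $\sigma$, the only minimizer is $k=1$. For $n$ targets in a ball of radius $\varrho$, every minimizer is at most $Cn^{d/(d+2)}$, where $C$ depends only on $d$ and $\varrho$.
\end{theorem}

The assumptions hold, for example, when $\kappa=p^2$. In this regime the update performs penalized $k$-means clustering, and it reports $O(\sqrt n)$ targets for a planar group of $n$.

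\section{A resampling implementation}
\label{sec:sampler}

We keep the trellis and its Gaussian components and change only the selection step. Divide the sensors into $T=\lceil\log_2(s+1)\rceil$ epochs, with endpoints $t_e=\min(2^e-1,s)$ for $e=0,\dots,T$. The algorithm maintains a finite measure $\Gamma_e$ on the hypotheses at stage $t_e$, whose total mass is $\Gamma_e(1)$. Initially $\Gamma_0$ is the prior law of the label set. In epoch $e$, the following steps are repeated independently $K$ times.
\begin{enumerate}
\item Draw $\theta$ from $\Gamma_{e-1}/\Gamma_{e-1}(1)$ and set $G_e=1$.
\item For each sensor $i=t_{e-1}+1,\dots,t_e$, multiply $G_e$ by
\[
\sum_a\frac{w(\theta,a)}{w(\theta)}=\int\pi(Y|\theta)L(Z_i|Y)\,dY .
\]
Then append to $\theta$ one association $a$, drawn with probability proportional to $w(\theta,a)$.
\item Add the resulting hypothesis to $\Gamma_e$ with mass $\Gamma_{e-1}(1)\,G_e/K$.
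\end{enumerate}
The output is the $K$-term mixture $\hat\pi_s=\sum_\theta\Gamma_T(\{\theta\})\pi(\cdot|\theta)/\Gamma_T(1)$. The algorithm solves $Ks$ single-sensor association problems, as the $K$-best trellis does. Its analysis is in Appendix~\ref{app:sampler}.

\begin{theorem}\label{thm:sampler}
In the model of Section~\ref{sec:model}, let $\eta>0$ and $K\ge(\log s)^{1+\eta}$. Then, as $s\to\infty$,
\[
\E\,\|\hat\pi_s-\pi_s\|_{\mathrm{TV}}\to0
\qquad\text{and}\qquad
\E\,\Big|\frac{\Gamma_T(1)}{\sum_\theta w(\theta)}-1\Big|\to0 .
\]
The expectations are over the data and the random choices of the algorithm.
\end{theorem}

The exponent $1+\eta$ does not depend on the dimension, the number of targets, the detection probability or the clutter level. The theorem covers every scene in Theorems~\ref{thm:single}, \ref{thm:group} and~\ref{thm:low}. The value of $s$ at which the approximation becomes accurate does depend on these quantities, and we make no claim of polynomial complexity in $M$.

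\section{Conclusions}
\label{sec:concl}

For a fixed scene seen by many identical linear-Gaussian sensors, keeping the heaviest hypotheses amounts to maximizing the rate-limited likelihood \eqref{eq:Phi}. Adding sensors can then make the update certain of a wrong cardinality, unless exponentially many hypotheses are kept. Slightly more than logarithmically many sampled and reweighted hypotheses recover the exact posterior.

These results are asymptotic. The negative results do not cover filters that merge or marginalize hypotheses between sensors, such as \cite{meyer}. For the two-stage search of \cite{scr} we have proved the loss of an isolated target, but we have not shown that this search is near-best. Non-linear sensors, and bounds with explicit dependence on $M$, remain open.

\appendices

\section{Preliminary estimates}

Unless stated otherwise, the constants $c,C>0$ may depend on the model, the prior and $X$, but not on $s$, $K$, $R$ or $\tau$. We write $y$ for the stacked positions of $Y$.

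\emph{Moments.} Allowing measurements to be reused gives, for $\beta>0$,
\begin{equation}
\sum_a\ell(a|Y)^\beta\le\prod_{j\in\Lambda}\Big(q^\beta+\sum_{z\in Z}\ell(z|y_j)^\beta\Big).
\label{eq:reuse}
\end{equation}
In each factor the targets contribute at most $n\gamma^\beta$. The clutter contributes a Poisson sum with a bounded integrable kernel. This sum has all moments, and its law does not depend on $y_j$. By H\"older's inequality, the mean of \eqref{eq:reuse} is bounded uniformly in $Y$. In particular, the weights in \eqref{eq:post} are almost surely summable.

The variable $\xi=\log\|\ell(\cdot|Y)\|_{1/\tau}$ lies between $M\log q$ and $\log L(Z|Y)$. Hence $F_\tau(Y)$ is continuous and nondecreasing in $\tau$, and uniformly in $Y$ and $\tau$,
\begin{equation}
|F_\tau(Y)|\le C,\qquad \operatorname{Var}\xi\le C,\qquad
\log\E e^{\alpha(\xi-F_\tau(Y))}\le C\alpha^2\quad(0<\alpha\le\tfrac12).
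\label{eq:mgf}
\end{equation}

\emph{Regularity.} For $v\ge1$, call a positive function $G$ \emph{$v$-regular} if $\log G+v|y|^2/2$ is convex on each label set where $G$ is defined. The likelihood of a hypothesis over $v$ scans is $v$-regular. Sums, suprema and norms $\|\cdot\|_\beta$ of $v$-regular functions are $v$-regular.

\begin{lemma}\label{lem:reg}
Let $G$ be $v$-regular.
\begin{enumerate}
\item[(i)] On a cube of side $v^{-1/2}$, $G$ is at most $e^{dM/8}$ times its largest value at a vertex.
\item[(ii)] For each $Y$, $\int\pi_0G\ge c_Yv^{-d|Y|/2}G(Y)$, where $c_Y>0$ does not depend on $G$ or $v$.
\end{enumerate}
Moreover, $F_\tau$ and $\Phi_R$ are $C$-Lipschitz in $y$.
\end{lemma}

\begin{proof}
For (i), write $y$ as the mean of a random vertex and apply Jensen's inequality. Each coordinate of that vertex has variance at most $1/(4v)$. For (ii), convexity gives $G(y+x)+G(y-x)\ge2G(y)e^{-v|x|^2/2}$, and we integrate over $|x|\le v^{-1/2}$.

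Finally, $F_\tau+|y|^2/2$ is convex. At every $y$ there is therefore a vector $g$ with $F_\tau(y+x)\ge F_\tau(y)+g\cdot x-|x|^2/2$ for all $x$. Taking $x=g$ and using \eqref{eq:mgf} gives $|g|\le C$. So $F_\tau$ is $C$-Lipschitz, and so is the minimum $\Phi_R$.
\end{proof}

\emph{Identifiability.} Let $\Hel^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

\begin{lemma}\label{lem:hel}
For all $Y$ with $\dist(Y,X)$ small enough, and all $Y'$,
\[
\Hel^2(P_Y,P_{Y'})\ge c\,\dist(Y,Y')^2.
\]
\end{lemma}

\begin{proof}
Let $\lambda_Y=p\sum_j\mathcal N(\cdot\,;y_j,I_d)$, and let $g$ be continuous with compact support. The statistic $\sum_{z\in Z}g(z-x)$ has a second moment that is bounded uniformly over scenes and shifts $x$. By the Cauchy--Schwarz inequality,
\begin{equation}
\Big|\int g(z-x)(\lambda_Y-\lambda_{Y'})(z)\,dz\Big|\le C_g\Hel(P_Y,P_{Y'}).
\label{eq:first}
\end{equation}
Suppose the lemma fails. Then there are $Y_l\to X$ and $Y_l'$ with $\Hel(P_{Y_l},P_{Y_l'})/\dist(Y_l,Y_l')\to0$. No point of $Y_l'$ can escape to infinity, since centering a nonnegative bump at that point would contradict \eqref{eq:first}. So a subsequence of $Y_l'$ converges, and its limit has intensity $\lambda_X$. By uniqueness of Fourier transforms, the limit is $X$ up to labels.

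After pairing the points, $(y_l'-y_l)/\dist(Y_l,Y_l')$ converges along a further subsequence to a unit vector $(v_1,\dots,v_n)$. Dividing \eqref{eq:first} by the distance gives $\sum_jv_j\cdot\nabla\mathcal N(\cdot\,;x_j,I_d)=0$. Hence $\sum_j(v_j\cdot\omega)e^{i\omega\cdot x_j}=0$ for all $\omega$. Since the $x_j$ are distinct, every $v_j$ vanishes, which is a contradiction.
\end{proof}

\section{Proofs of Lemma~\ref{lem:var} and Theorem~\ref{thm:limit}}
\label{app:limit}

\emph{Proof of Lemma~\ref{lem:var}.} The Gibbs variational inequality gives $F_\tau(Y)\ge u(\nu)+\tau h(\nu)$ for every rule. Hence $\Phi_R(Y)\ge u(\nu)+\min(R,h(\nu))$.

For $\tau>0$, the Gibbs inequality is an equality for the rule $\nu_\tau(a|Z)\propto\ell(a|Y)^{1/\tau}$. For almost every scan, the entropy of $\nu_\tau$ is continuous and nondecreasing in $\tau\in(0,1]$. At $\tau=1$ it is at most the R\'enyi entropy $2\log\sum_a\ell^{1/2}-\log\sum_a\ell$, which is integrable by \eqref{eq:reuse}. So $h(\nu_\tau)$ is bounded and continuous.

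If $h(\nu_1)\le R$, the rule $\nu_1$ gives the value $F_1(Y)$. If $h(\nu_\tau)=R$ for some $\tau$, the rule $\nu_\tau$ gives $F_\tau(Y)+(1-\tau)R$. Otherwise $h(\nu_\tau)>R$ for all $\tau>0$, and the values $u(\nu_\tau)+R$ tend to $F_0(Y)+R$ as $\tau\to0$. In each case the supremum is at least $\Phi_R(Y)$. \qed

The upper bounds rest on the following uniform estimate.

\begin{lemma}\label{lem:unif}
Let $K_s\ge1$ be deterministic and $R_s=s^{-1}\log K_s$. Let $U_s(Y)$ be the sum of the $K_s$ largest values of $\ell(\theta|Y)$ at stage $s$. Almost surely, for all large $s$ and all $Y$,
\[
\pi_0(Y)^{1/2}\,U_s(Y)\le\exp\{s\Phi_{R_s}(Y)+s^{3/4}\}.
\]
\end{lemma}

\begin{proof}
Put $\alpha=s^{-1/2}$, with $s\ge4$. Fix $Y$, and let $\tau$ attain the minimum that defines $\Phi_{R_s}(Y)$. By H\"older's inequality, $U_s(Y)$ is at most $K_s^{1-\tau}$ times the product, over the $s$ scans, of $\|\ell(\cdot|Y)\|_{1/\tau}$. So \eqref{eq:mgf} gives
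\[
\E\big[(U_s(Y)e^{-s\Phi_{R_s}(Y)})^\alpha\big]\le e^{C\alpha^2s}=e^C .
\]
For each label set, tile the positions by cubes of side $s^{-1/2}$. The function $U_s$ is $s$-regular, and $s\Phi_{R_s}$ varies by at most $C\sqrt s$ on a cube. By Lemma~\ref{lem:reg}, the supremum of $(U_se^{-s\Phi_{R_s}})^\alpha$ over one cube has mean at most $C$.

Since the prior is Gaussian, the suprema of $\pi_0^{\alpha/2}$ over the cubes sum to at most $s^C$. By Markov's inequality, the claim fails at stage $s$ with probability at most $Cs^Ce^{-s^{1/4}}$. The Borel--Cantelli lemma finishes the proof.
\end{proof}

\emph{Proof of Theorem~\ref{thm:limit}.} (a) We have $w_\K(B)\le\int_B\pi_0U_s$. Apply Lemma~\ref{lem:unif}, noting that $\pi_0^{1/2}$ is integrable and that $|\Phi_{R_s}-\Phi_R|\le|R_s-R|$.

(b) Fix a scene $Y$, a rule $\nu$ and $\omega>0$. Consider the hypotheses with the label set of $Y$ that satisfy
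\[
\ell(\theta|Y)\ge e^{s(u(\nu)-\omega)},\qquad
\prod_i\nu(a^i|Z_i)\le e^{-s(h(\nu)-\omega)}.
\]
By the law of large numbers, with probability tending to one they carry at least half of the mass of $\prod_i\nu(\cdot|Z_i)$. There are then at least $e^{s(h(\nu)-\omega)}/2$ of them. By Lemma~\ref{lem:reg}(ii), each has weight at least $c_Ys^{-dM/2}e^{s(u(\nu)-\omega)}$. Therefore
\[
s^{-1}\log w^*\ge u(\nu)+\min(R,h(\nu))-2\omega-o_P(1).
\]
Lemma~\ref{lem:var} and part (a) now give $s^{-1}\log w^*\to\Phi_R^*$, and the same holds for $w_\K$. The concentration statement follows from (a) with $B=\{\Phi_R\le\Phi_R^*-\varepsilon\}$.

(c) The difference $F_1(X)-F_1(Y)$ is the Kullback--Leibler divergence of $P_X$ from $P_Y$, which dominates $\Hel^2$. By Lemma~\ref{lem:hel},
\begin{equation}
\Phi_R(Y)\le F_1(Y)\le F_1(X)-c\dist(Y,X)^2.
\label{eq:gap}
\end{equation}
At $Y=X$, the rule $\nu_1$ is the conditional law of the true association, so $h(\nu_1)=H$. If $R\ge H$, Lemma~\ref{lem:var} gives $\Phi_R(X)=F_1(X)$. The first claim then follows from (b) and \eqref{eq:gap}.

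If $R<H$, choose $\tau\in(0,1)$ with $h(\nu_\tau)>R$. Then $\Phi_R(X)<u(\nu_\tau)+h(\nu_\tau)\le F_1(X)$. Continuity near $X$ and \eqref{eq:gap} elsewhere give $\Phi_R^*<F_1(X)$. By Lemma~\ref{lem:reg}(ii), the total weight satisfies
\begin{equation}
\sum_\theta w(\theta)\ge c\,s^{-dn/2}\prod_{i\le s}L(Z_i|X)=e^{sF_1(X)+o_P(s)}.
\label{eq:total}
\end{equation}
Comparing this with (a) proves the second claim. \qed

\section{Proof of Theorem~\ref{thm:trellis}}
\label{app:trellis}

We may assume $\varepsilon<\frac12\log(1/q)$. Let $Y_\theta$ be the mean of $\pi(\cdot|\theta)$. Then $w(\theta)=\pi_0(Y_\theta)\ell(\theta|Y_\theta)/\pi(Y_\theta|\theta)$, and $\pi(Y_\theta|\theta)\ge c$. By Lemma~\ref{lem:unif} with one hypothesis, almost surely for all large $t$, every hypothesis at stage $t$ satisfies
\begin{equation}
\log w(\theta)\le tF_0(Y_\theta)+2t^{3/4}.
\label{eq:each}
\end{equation}
Choose $t_0$ so large that two events hold together with probability at least $1-\varepsilon/3$. The first is that \eqref{eq:each} holds for all $t\ge t_0$. The second is that the heaviest hypothesis at stage $t_0$ has log-weight at least $t_0(\Phi_0^*-\varepsilon/2)$, which is likely by Theorem~\ref{thm:limit}(b). Neither event involves $K$.

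Since the weights are summable, each prefix of that hypothesis has a finite rank at its own stage. For $K\ge K_0(t_0,\varepsilon)$, the hypothesis is therefore in the trellis with probability at least $1-\varepsilon/3$.

Let $\theta_t$ be the heaviest hypothesis in the trellis at stage $t$, and let $S_t=\log w(\theta_t)$. Using scan $t+1$, define
\[
D_{t+1}=\log\max_a\ell(a|Y_{\theta_t})-F_0(Y_{\theta_t}).
\]
These are martingale differences with variance at most $C$. By Doob's inequality, all partial sums of $\sum_{t>t_0}D_t/t$ lie in $[-\varepsilon/4,\varepsilon/4]$, except with probability $C/(t_0\varepsilon^2)$. This is at most $\varepsilon/3$ if $t_0$ was chosen large enough.

On these events we prove $S_t\ge t(\Phi_0^*-\varepsilon)$ by induction on $t\ge t_0$. Assume it holds up to stage $t$. Deleting a component $j$ from $\theta_t$ gives a hypothesis $\theta'$ with $w(\theta_t)\le Cw(\theta')q^te^{bN_j}$. Applying \eqref{eq:each} to $\theta'$ gives
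\[
bN_j\ge t\big(\log(1/q)-\varepsilon\big)-2t^{3/4}-C .
\]
So every component of $\theta_t$ has $N_j\ge ct$ detections, and hence covariance at most $(C/t)I_d$. By Jensen's inequality,
\[
\log\frac{w(\theta_t,a)}{w(\theta_t)}\ge\log\ell(a|Y_{\theta_t})-\frac Ct
\qquad\text{for every }a .
\]
Thus $S_{t+1}\ge S_t+F_0(Y_{\theta_t})+D_{t+1}-C/t$. Also, \eqref{eq:each} gives $F_0(Y_{\theta_t})\ge S_t/t-2t^{-1/4}$. It follows that
\[
\frac{S_{t+1}}{t+1}\ge\frac{S_t}{t}+\frac{D_{t+1}}{t+1}-Ct^{-5/4}.
\]
Summing from $t_0$ gives $S_{t+1}/(t+1)\ge\Phi_0^*-3\varepsilon/4-Ct_0^{-1/4}$. For large $t_0$ this completes the induction. The last statement of the theorem follows from Theorem~\ref{thm:limit}(a). \qed

\section{Proofs for Section~\ref{sec:card}}
\label{app:card}

We repeatedly use the identity
\begin{equation}
\log\ell(a|Y)=|Y|\log q+\sum_{j:a_j\ne\emptyset}\big(b-\tfrac12|a_j-y_j|^2\big).
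\label{eq:gain}
\end{equation}
We call each summand the \emph{gain} of a pair. A best association contains no pair of negative gain.

\emph{Proof of Theorem~\ref{thm:single}.} The function $F_\tau(X)$ is continuous and nondecreasing in $\tau$, and $F_1(X)>0$. This gives the claims about $R^*$.

Consider one hypothesized position $y$. The law of the clutter relative to $y$ does not depend on $y$. The distance from $y$ to the target's measurement is stochastically smallest when $y$ is the true position. Together with \eqref{eq:reuse}, this gives $F_\tau(Y)\le|Y|F_\tau(X)$ for every $Y$.

If $R<R^*$, some $\tau$ satisfies $F_\tau(X)+(1-\tau)R<0$. Then $F_\tau(X)<0$, and so $\sup_{|Y|\ge1}\Phi_R(Y)<0$. The empty scene has $\Phi_R=0$, and the empty hypothesis has the fixed weight $\prod_j(1-r_j)$. Part (a) now follows from Theorem~\ref{thm:limit}(a) and (b). If $R>R^*$, then $\Phi_R(X)>0$, and Theorem~\ref{thm:limit}(b) gives part (b).

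For (c), the score of a nonempty measurement subset for component $j$ is a constant multiple of the weight of a hypothesis with $\Lambda=\{j\}$. By Theorem~\ref{thm:limit}(a), the largest such score tends to zero. The first stage of the algorithm of \cite{scr} always keeps the empty subset, whose score is at least $1-r_j$. With probability tending to one, the all-empty path is therefore the best path at every step of the second stage. The output then has the same mean cardinality as a truncation of rate $0$ that contains the empty hypothesis, and (a) applies.

Finally, let $d=2$ and $V=\min_{z\in Z}|z-x_1|^2/2$. Then $\Pr(V>v)=e^{-\mu v}(q+pe^{-v})$, and $F_0(X)=\log q+\E(b-V)^+$. This is \eqref{eq:planar}. \qed

\emph{Proof of Proposition~\ref{prop:moving}.} Let $\varpi$ be the law of the path. The retained hypotheses in which the target exists have total weight at most
\[
K_s\int\prod_i\max_a\ell(a|y_i)\,d\varpi=K_sAB .
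\]
Here $A=\int\prod_iL(Z_i|y_i)\,d\varpi$, and $B$ is the posterior mean, given presence, of $\prod_i[\max_a\ell(a|y_i)/L(Z_i|y_i)]$. The tower property gives $\E B=P_c^s$. The ratio $A/\prod_iL(Z_i|x_i)$ has mean one. The variables $\log L(Z_i|x_i)$ are independent and identically distributed with mean $I$. So the retained weight is at most $\exp\{s(R+I+\log P_c)+o_P(s)\}$, which tends to zero. The weight of the empty hypothesis is fixed. \qed

\emph{Proof of Theorem~\ref{thm:group}.} Fix a small $\omega\in(0,\eta)$. In this proof $c$ and $C$ depend only on the sensor model, and the $O(\cdot)$ terms may also depend on $\varrho$ and $\omega$. None of them depends on $n$, $M$, the prior or $X$. Enlarge the ball to a ball $B$ that contains each detection with probability at least $1-\omega$.

\emph{Step 1: the entropy.} The true association is determined by the set of detected targets and by the rank of each one's measurement in order of distance from that target. Each rank has mean at most $n+O(1)$. A positive integer variable with mean $m$ has entropy at most $\log(em)$. Hence $H\le pn\log n+O(n)$, and the second implication follows from Theorem~\ref{thm:limit}(c).

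\emph{Step 2: a lower bound on $\Phi_R^*$.} Let $R\le(1-\eta)pn\log n$. Divide $B$ into $J=O(1)$ cells of diameter at most $\omega$. Let $\lambda_i$ be the mean number of target detections in cell $i$, and form $Y$ by placing $\lfloor\lambda_i\rfloor$ points in that cell. Then $|Y|\le pn\le M$.

In each cell, let $\nu$ choose uniformly among the matchings of largest size between these points and the measurements in the cell. Call this size $m_i$, and put $\bar m=\sum_i\E m_i$. The number of target detections in cell $i$ has variance at most $\lambda_i$, so $\E m_i\ge\lfloor\lambda_i\rfloor-\sqrt{\lambda_i}$. Therefore
\[
|Y|-\bar m=O(\sqrt n),\qquad \bar m\ge(1-\omega)pn-O(\sqrt n).
\]
It follows that $u(\nu)\ge pn\log\gamma-C\omega n-O(\sqrt n)$. By convexity, for large $n$,
\[
h(\nu)\ge\sum_i\E\log m_i!\ge\bar m\log\frac{\bar m}{eJ}\ge R .
\]
Lemma~\ref{lem:var} gives
\begin{equation}
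\Phi_R^*\ge R+pn\log\gamma-C\omega n-O(\sqrt n).
\label{eq:lower}
\end{equation}

\emph{Step 3: an upper bound on $\Phi_R$.} For any $Y$ we have $\Phi_R(Y)\le R+F_0(Y)$. Suppose that $k_1$ points of $Y$ lie within $\sqrt{2b}$ of $B$, and that $k_2$ points lie farther away.

The inner points can gain only from target detections and from clutter within $2\sqrt{2b}$ of $B$. Their mean contribution to \eqref{eq:gain} is at most $k_1\log q+b\min(k_1,pn)+O(1)$.

An outer point that uses only clutter has a mean best score $-c_0$. This score is negative, because it is strictly smaller than $\log\E_\emptyset L(Z|y)=0$. The outer points can also gain from target detections outside $B$, but by at most $b\omega n$ on average.

Since $b+\log q=\log\gamma>0$, adding the two contributions gives
\[
F_0(Y)\le pn\log\gamma-c\,|k_1-pn|-c_0k_2+b\omega n+O(1).
\]
If $\big||Y|-pn\big|>\varepsilon n$, then $|k_1-pn|+k_2>\varepsilon n$. Choose $\omega$ small and then $n_0$ large. By \eqref{eq:lower}, all such scenes satisfy $\Phi_R(Y)\le\Phi_R^*-1$, and Theorem~\ref{thm:limit}(b) applies. \qed

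\emph{Proof of Theorem~\ref{thm:low}.} Along the sequence, $\log q=-p+o(p)$, $b\to\infty$ and $pb\to0$. The mean gain of one point from clutter is at most
\[
\kappa\int(b-|z|^2/2)^+dz=O(pb^{1+d/2}/\gamma)=o(p).
\]
Fix $k\ge1$. Define $Q_k^{(b)}$ in the same way as $Q_k$, but with the loss $\frac12\min_j|\zeta-y_j|^2$ capped at $b$. If each $y_j$ ranges over the one-point compactification of $\R^d$, the capped objectives are continuous on a compact set and increase with $b$. Hence $Q_k^{(b)}\to Q_k$.

Giving each target detection its best possible gain yields, for $|Y|=k$,
\[
F_0(Y)\le k\log q+np\,(b-Q_k^{(b)})+o(p).
\]
Using only the scans with exactly one target detection yields
\[
\sup_{|Y|=k}F_0(Y)\ge k\log q+npq^{n-1}(b-Q_k).
\]
Thus $\sup_{|Y|=k}F_0=p\,(nb-k-nQ_k+o(1))$, which eventually exceeds the value $0$ of the empty scene. There are finitely many values of $k$, so Theorem~\ref{thm:limit}(b) proves the first claim.

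For two planar targets at distance $\Delta\le1$, we have $1+2Q_1=3+\Delta^2/4\le3.25$. The value of $Q_k$ for a mixture is at least its value for a single standard Gaussian. Two centers lie on a line, and the best two-level quantizer of $\mathcal N(0,1)$ has mean squared error $1-2/\pi$ \cite{max}. So $Q_2\ge1-1/\pi$. The Gaussian rate-distortion bound gives $Q_3\ge1/3$. Hence $k+2Q_k>3.3$ for all $k\ge2$.

For the last claim, we use the standard bound $Q_k\le Ck^{-2/d}$, where $C$ depends only on $d$ and on a bound for the third moment of $\zeta$ about the center of the ball \cite[Ch.~II]{gl}. Comparing a minimizer with $k=\lceil n^{d/(d+2)}\rceil$ gives the result. \qed

\section{Proof of Theorem~\ref{thm:sampler}}
\label{app:sampler}

Fix $\alpha\in(1/2,1)$ with $\alpha(1+\eta)>1$. Constants may now depend on $\alpha$. Put $D=dn$ and $L_{t,t'}(Y)=\prod_{t<i\le t'}L(Z_i|Y)$. We write $\E_Y$ when the data are generated by $Y$.

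\begin{lemma}\label{lem:frac}
Let $Y$ be close enough to $X$ for Lemma~\ref{lem:hel} to apply. Let $\varpi$ be either $\pi_0$, with $t=0$, or the density $\pi(\cdot|\theta)$ of a given hypothesis at stage $t$. For $v\ge1$ new scans and $\lambda\ge0$,
\[
\E_Y\Big[\Big(\int_{\dist(Y',Y)\ge\lambda/\sqrt v}\varpi(Y')\frac{L_{t,t+v}(Y')}{L_{t,t+v}(Y)}\,dY'\Big)^\alpha\Big]
\le C\Big(\frac{1+t}{v}\Big)^{\alpha D/2}\big(e^{-c\lambda^2}+e^{-cv}\big).
\]
The constants are uniform in $Y$ and $\theta$.
\end{lemma}

\begin{proof}
For $x,x'\ge0$ we have $x^{1-\alpha}x'^\alpha\le(2-2\alpha)\sqrt{xx'}+(2\alpha-1)x'$. Integrating this and using Lemma~\ref{lem:hel} gives
\[
\E_Y\big[(L(Z|Y')/L(Z|Y))^\alpha\big]\le1-(1-\alpha)\Hel^2(P_Y,P_{Y'})\le e^{-c\dist(Y',Y)^2}.
\]
Tile each label set by cubes $\mathcal Q$ of side $v^{-1/2}$. By Lemma~\ref{lem:reg}(i) and the subadditivity of $x^\alpha$, the quantity to be bounded is at most
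\[
C\sum_{\mathcal Q}\varpi(\mathcal Q)^\alpha\sum_{Y'\text{ a vertex of }\mathcal Q}e^{-cv\dist(Y',Y)^2},
\]
where $\mathcal Q$ runs over the cubes that meet the domain of integration.

The covariances of $\varpi$ are bounded, so $\sum_{\mathcal Q}\varpi(\mathcal Q)^\alpha\le Cv^{dM/2}$. The vertices at distance $1$ from $Y$ therefore contribute at most $Cv^{dM/2}e^{-cv}$. This is within the claimed bound once $c$ is decreased.

All other vertices have $n$ points. On such label sets $\varpi\le C(1+t)^{D/2}$, and so $\varpi(\mathcal Q)\le C((1+t)/v)^{D/2}$. These vertices satisfy $\sqrt v\dist(Y',Y)\ge\lambda-\sqrt D$. There are finitely many label sets and pairings, so the remaining Gaussian lattice sum is at most $Ce^{-c\lambda^2}$.
\end{proof}

\emph{Step 1: reduction to one scene.} For a function $\varphi$ of hypotheses at stage $t_e$, define
\[
\mathsf Q_e\varphi(\theta)=\sum_{\theta'}\frac{w(\theta')}{w(\theta)}\varphi(\theta'),
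\]
where $\theta$ is at stage $t_{e-1}$ and $\theta'$ runs over its extensions to stage $t_e$. The algorithm extends $\theta$ to $\theta'$ with probability $w(\theta')/(w(\theta)G_e(\theta'))$. Given the data and $\Gamma_{e-1}$, its $K$ draws are independent. For $\varphi,\psi\ge0$ this gives
\begin{align}
\E[\Gamma_e(\varphi)\mid Z_{1:s},\Gamma_{e-1}]&=\Gamma_{e-1}(\mathsf Q_e\varphi),
\label{eq:m1}\\
\E[\Gamma_e(\varphi)\Gamma_e(\psi)\mid Z_{1:s},\Gamma_{e-1}]
&\le\Gamma_{e-1}(\mathsf Q_e\varphi)\,\Gamma_{e-1}(\mathsf Q_e\psi)
+K^{-1}\Gamma_{e-1}(\mathsf Q_e(G_e\varphi\psi))\,\Gamma_{e-1}(1).
\label{eq:m2}
\end{align}
Let $f=\pi_0L_{0,s}$ be the unnormalized posterior. Let $\hat f(Y)=\Gamma_T(\pi(Y|\cdot))$ be its estimate, and put $\rho=\hat f/f$. By \eqref{eq:m1}, $\E[\rho(Y)\mid Z_{1:s}]=1$. Hence
\[
\delta(Y):=\E\big[\,|\rho(Y)-1|\bigm|Z_{1:s}\big]\le2 .
\]
Both errors in the theorem are at most $\int|\hat f-f|/\int f$. It therefore suffices to prove
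\begin{equation}
\E_X\int\delta(Y)\pi_s(Y)\,dY\to0.
\label{eq:goal}
\end{equation}

\emph{Step 2: a second-moment expansion.} Fix $Y$ near $X$. Put $\psi=\pi(Y|\cdot)/f(Y)$, so that $\rho(Y)=\Gamma_T(\psi)$. Write $\theta^{(e)}$ for the prefix of $\theta$ at stage $t_e$, and define
\[
J(\varpi;t,t')=\int\varpi(Y')\frac{L_{t,t'}(Y')}{L_{t,t'}(Y)}\,dY',
\qquad \tilde G_e=\frac{G_e(\theta^{(e)})}{L_{t_{e-1},t_e}(Y)}.
\]
Apply \eqref{eq:m2} for $e=T,\dots,1$, and let $S$ be the set of epochs at which its second term is chosen. At such an epoch, the first function is multiplied by $G_e$ and by the second function, and the second function is reset to $1$. For $e\le e'$ we have
\[
\mathsf Q_{e+1}\cdots\mathsf Q_T\psi=\frac{\pi(Y|\theta^{(e)})}{\pi_0(Y)L_{0,t_e}(Y)},
\qquad
\mathsf Q_{e+1}\cdots\mathsf Q_{e'}1=\int\pi(Y'|\theta^{(e)})L_{t_e,t_{e'}}(Y')\,dY'.
\]
For every $\varphi\ge0$ we thus obtain
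\begin{equation}
\E[\Gamma_T(\varphi)\Gamma_T(\psi)\mid Z_{1:s}]\le\sum_\theta w(\theta)\varphi(\theta)\big(1+V(\theta)\big),
\qquad V=\sum_{S\ne\emptyset}K^{-|S|}V_S .
\label{eq:expand}
\end{equation}
Here, for $S=\{e_1<\dots<e_k\}$,
\[
V_S=\frac{\pi(Y|\theta^{(e_k)})}{\pi_0(Y)}\prod_{l=1}^k
J(\varpi_{l-1};t_{e_{l-1}},t_{e_l-1})\,\tilde G_{e_l},
\]
with $e_0=0$, $\varpi_0=\pi_0$, and $\varpi_l=\pi(\cdot|\theta^{(e_l)})$ for $l\ge1$.

\emph{Step 3: $V$ is small along the true hypothesis.} Generate the data from $Y$, and let $\theta$ be the true hypothesis. Its conditional law given the data is $w(\theta)\psi(\theta)$. The factors $J$ and $\tilde G$ in $V_S$ involve consecutive blocks of scans, so we condition successively on the earlier scans and associations.

The factor $\tilde G_e$ is a product of likelihood ratios, each with conditional mean one. Its conditional moment of order $\alpha$ is therefore at most one. A factor $J(\varpi;t,t')$ equals one if $t'=t$. Otherwise the doubling schedule gives $t'-t\ge(1+t')/2$. In both cases, by Lemma~\ref{lem:frac} with $\lambda=0$, its conditional moment of order $\alpha$ is at most $C((1+t)/(1+t'))^{\alpha D/2}$. The leading factor of $V_S$ is at most $C(1+t_{e_k})^{D/2}$. These bounds combine to
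\[
\E_YV_S^\alpha\le C^k\prod_{l=1}^k\Big(\frac{1+t_{e_l}}{1+t_{e_l-1}}\Big)^{\alpha D/2}\le(2^DC)^k .
\]
By subadditivity, and because $T/K^\alpha\to0$,
\begin{equation}
\E_YV^\alpha\le(1+CK^{-\alpha})^T-1\to0,
\label{eq:V}
\end{equation}
uniformly for $Y$ near $X$.

Fix $\varepsilon>0$. Take $\varphi=\psi\,1\{V\le\varepsilon\}$, and put $\rho'=\Gamma_T(\varphi)\le\rho(Y)$. Let $\beta=\Pr_Y(V>\varepsilon\mid Z_{1:s})$. Given the data, $\rho'$ has mean $1-\beta$. By \eqref{eq:expand}, its second moment is at most $1+\varepsilon$. Therefore
\[
\delta(Y)\le\beta+\sqrt{\varepsilon+2\beta}.
\]
By \eqref{eq:V}, $\E_Y\beta\to0$. Since $\varepsilon$ is arbitrary, $\E_Y\delta(Y)\to0$ uniformly for $Y$ near $X$.

\emph{Step 4: return to the true scene.} By \eqref{eq:total},
\[
\pi_s(Y)\le Cs^{D/2}\,\pi_0(Y)\,\frac{L_{0,s}(Y)}{L_{0,s}(X)}.
\]
Fix $\lambda\ge1$ and let $B=\{Y:\dist(Y,X)<\lambda/\sqrt s\}$. Lemma~\ref{lem:frac} gives
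\[
\E_X\pi_s(B^c)\le\E_X\big[\pi_s(B^c)^\alpha\big]\le C(e^{-c\lambda^2}+e^{-cs}).
\]
In particular, the exact posterior concentrates at $X$. On $B$, a change of measure gives
\[
\E_X\int_B\delta\,\pi_s\le Cs^{D/2}\int_B\pi_0(Y)\,\E_Y\delta(Y)\,dY
\le C\lambda^D\sup_{Y\in B}\E_Y\delta(Y)\to0 .
\]
Since $\delta\le2$, letting $s\to\infty$ and then $\lambda\to\infty$ proves \eqref{eq:goal}. \qed

\end{document}
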